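# Lower and Upper Bounds on the Strength of Split Cuts for the Capacitated Subtree of a Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacitated subtree of a tree problem (CSTP) asks for a rooted subtree of maximum profit whose demand is at most $H$. The branch-and-bound algorithm of Cho and Kim bounds its value by the linear programming relaxation. We study how far split cuts can improve this bound when profits are non-negative. For every $t\ge1$ we construct trees with at most $n$ nodes and unit demands on which the bound after $t$ rounds of *all* split cuts is still $\Omega(\log n/(4^t(\log\log n)^2))$ times the optimal value. We then show that one round always brings this ratio down to at most $2\log H+11$, and that $O((\log\log nH)^2)$ rounds bring it down to a constant. Thus, for unit demands, the worst ratio after any fixed positive number of rounds is $(\log n)^{1-o(1)}$, and the number of rounds needed for a constant ratio lies between $(\frac12-o(1))\log\log n$ and $O((\log\log n)^2)$.

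## 1. Introduction

Let $T$ be a rooted tree in which node $i$ has a profit $c_i$ and a demand $d_i$. In the capacitated subtree of a tree problem (CSTP), also called the tree knapsack problem, we choose a most profitable rooted subtree of total demand at most $H$. We assume throughout that profits are non-negative.

CSTP arises in the design of local access networks, where the subtree is the set of subscribers served by one concentrator (see Aghezzaf *et al.* [1]). It can be solved by dynamic programming (see Johnson and Niemi [11]), and Cho and Shaw [6] do so in $O(nH)$ time. In particular, the case of unit demands is polynomially solvable.

Cho and Kim [5] defined a critical item for CSTP, used it to solve the linear programming (LP) relaxation, and based a branch-and-bound algorithm on the resulting bound. They closed by asking for better upper bounds, a subject pursued by Shaw and Cho [13]. Call the ratio of a bound to the optimal value its *gap*. For the 0-1 knapsack problem the LP gap is at most 2, but on trees it can be linear in $n$. For example, take unit demands and a path of $H-1$ nodes of profit 0 that ends in $H$ leaves of profit 1. The optimal value is 1, while the LP value exceeds $H/2$.

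The standard way to improve an LP bound is to add cutting planes. The *split cuts* of Cook, Kannan and Schrijver [8] include the Chvátal–Gomory, Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts (see Cornuéjols and Li [9]). A *round* adds all split cuts of the current relaxation, so $t$ rounds dominate any procedure that derives such cuts from the constraints to depth $t$.

Some limits of cutting planes are known. Cook *et al.* [8] gave a mixed-integer set that no finite number of rounds describes exactly, and Basu *et al.* [2] showed that one round can be arbitrarily weak for sets with continuous variables. The closest result to ours is by Bodur *et al.* [3], who bound the number of rounds for packing and covering problems by showing that each round gains only a constant factor. That argument is not available for CSTP, where the first round reduces a linear gap to at most a logarithmic one. Lower bounds for knapsack relaxations, such as those of Karlin *et al.* [12] and Faenza and Sanità [10], concern gaps below 2. We know of no earlier unbounded gap for CSTP, even after one round.

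In this paper we show that no fixed number of rounds gives a bounded gap, even for unit demands. The gap after $t\ge1$ rounds can be $\Omega(\log n/(4^t(\log\log n)^2))$. For unit demands and fixed $t$, this is optimal up to the factor $(\log\log n)^2$. We also show that $O((\log\log nH)^2)$ rounds always give a constant gap. The lower bound uses the familiar scheme of protecting a family of points from one round to the next (see Chvátal *et al.* [7] and Buresh-Oppenheim *et al.* [4]). The new part is a family that survives splits with arbitrary integer coefficients.

Section 2 formulates the problem. Section 3 constructs the hard tree, and Section 4 proves the lower bound. Sections 5 and 6 prove the two upper bounds, and Section 7 concludes.

## 2. Problem Formulation

Let $V=\{0,1,\dots,n\}$ be the node set, with root 0. We write $p_i$ for the parent of $i$, $P[i,j]$ for the node set of the path from $i$ to $j$, and $P_i=P[0,i]$. The set $T(i)$ consists of $i$ and its descendants. We put $x(S)=\sum_{i\in S}x_i$, and $\chi(S)$ is the incidence vector of $S$. The symbol $\log$ denotes the logarithm to base 2.

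The demands are non-negative integers and $H$ is a positive integer. A rooted subtree is *feasible* if its demand is at most $H$. We assume that every $P_i$ is feasible and that the optimal value $C^*$ is positive. The LP relaxation is

$$X_0=\{x\in[0,1]^V \mid x_j\le x_{p_j}\ (j\ne0),\ \ d\cdot x\le H\},$$

and the relaxations after successive rounds are

$$X_{t+1}=\bigcap_{a\in\mathbb Z^V,\ b\in\mathbb Z}\operatorname{conv}\{x\in X_t\mid a\cdot x\le b\ \text{ or }\ a\cdot x\ge b+1\}.$$

Each $X_t$ is compact and convex and contains all feasible subtrees. The gap after $t$ rounds is

$$\Gamma_t=\max\{c\cdot x\mid x\in X_t\}/C^*.$$

If a convex function is non-positive on both sides of some split of $X_t$, then it is non-positive on $X_{t+1}$. All our upper bounds rest on this remark.

**Lemma 1.** *If an affine map with integer coefficients sends $X_0$ into a polytope $\tilde X_0$, then it sends $X_t$ into the result $\tilde X_t$ of $t$ rounds applied to $\tilde X_0$.*

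*Proof:* The preimage of a split is a split. Use induction on $t$. □

For example, replace each node of positive demand $d_i$ by a path of $d_i$ nodes of unit demand, with the profit on the last one. This leaves $C^*$ unchanged. By Lemma 1, applied to the map that copies $x_i$ along the path, it does not decrease $\Gamma_t$. We call this operation *subdivision*.

The next lemma adapts the known fact that split cuts preserve down-monotonicity (see [3]).

**Lemma 2.** *Let $w\ge0$. Suppose that for every $a\in\mathbb Z^V$ the set $Q_a=\operatorname{conv}\{x\in X_t\mid a\cdot x\in\mathbb Z\}$ contains a point $w^a\ge w$ that agrees with $w$ outside the leaves of $T$. Then $w\in X_{t+1}$.*

*Proof:* It suffices to show that $w\in Q_a$ for all $a$. Otherwise some inequality $\alpha\cdot x\le\beta$ holds on $Q_a$ and fails at $w$. Let $\Lambda$ set to zero the coordinates of the leaves $u$ with $\alpha_u<0$. By Lemma 1, $\Lambda$ maps $X_t$ into itself, so it maps $Q_{\Lambda a}$ into $Q_a$. Hence $\beta\ge\alpha\cdot\Lambda w^{\Lambda a}\ge\alpha\cdot w$, a contradiction. □

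## 3. The Hard Tree and Its Frames

Fix integers $t\ge1$ and $D\ge200$. For $0\le i\le t$ let $\varepsilon_i=D^{3-5\cdot2^{t-i}}$, so that

$$\varepsilon_t=D^{-2},\qquad \varepsilon_{i-1}=\varepsilon_i^2/D^3 .$$

Put

$$q=D^3/\varepsilon_0=D^{5\cdot 2^t},\qquad m_0=2,\quad m_i=m_{i-1}D^6/\varepsilon_i^2,\qquad \theta_i=\prod_{l=1}^i(1-\varepsilon_l).$$

Then $m_t=2D^{10(2^t-1)}\le q^2$ and $\theta_t\ge1/2$.

The *skeleton* of $T$ is a complete $m_t$-ary tree with layers $0,\dots,D$. A skeleton node in layer $j$ has demand $q2^{D-j}$ and profit 0. It also has $2^{D-j}$ further children, called *its leaves*, each of demand 1 and profit $2^{j-D}$. So the leaves of one node have total profit 1. The capacity is $H=q(2^{D+1}+1)$. A path from the root to layer $j$ leaves $q2^{D-j}+q$ units of capacity unused.

**Lemma 3.** $C^*\le\log q+6$.

*Proof:* Take a feasible subtree and a path to its deepest skeleton node, in layer $k$. At most $2q2^{D-k}$ units remain for the other nodes. So there are at most two more skeleton nodes, whose leaves yield at most 2. The leaves of the path node in layer $k-l$ yield at most $\min(1,2q/2^l)$. These numbers sum to at most $\log q+4$. □

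Our fractional solution is essentially a random path through all layers, together with all its leaves. We mix in a small reserve of feasible solutions. The reserve provides the missing capacity, and it also lets us move $a\cdot x$ to an integer.

**Definition 1.** An *$i$-frame* consists of a skeleton node $v$ called its *top*, the path $P_v$, and a complete $m_i$-ary subtree of the skeleton from $v$ down to layer $D$. For each of these skeleton nodes, two disjoint sets of its leaves are specified: at most $1/\varepsilon_i$ *attached* leaves, and any number of *free* leaves. Nodes above $v$ have no free leaves.

Consider an $i$-frame with its top in layer $k$. Let $\mu(z)$ be the probability that a uniformly random path of the frame from the root to layer $D$ contains $z$. Let $z^+$ be the incidence vector of $z$ and its attached leaves. Define

$$N_j=\sum_{z\text{ in layer }j}\mu(z)z^+,\qquad Y_j=N_0+\dots+N_j,\qquad Y'_j=Y_j+N_j,$$

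$$F=\sum_z\mu(z)\,\chi(\text{free leaves of }z).$$

A *fork* consists of a skeleton path from the root, two skeleton children of its last node, and the attached leaves of all these nodes. Its skeleton has demand $H-q$ and it has at most $(D+2)/\varepsilon_0\le q$ leaves, so it is feasible. Each $Y_j$ is an average of feasible subtrees, namely paths with their attached leaves. For $j>k$, $Y_j'$ is an average of forks. The *vector of the frame* is

$$W=Y_D+\theta_iF+\varepsilon_i\Big(\sum_{j=k}^DY_j+\sum_{j=k+1}^DY'_j\Big).\tag{3.1}$$

Its root coordinate satisfies $1\le W_0\le2$.

We shall break a frame into thinner frames with the following lemma.

**Lemma 4.** *Colour the bottom nodes of a complete $m$-ary tree of height at most $D$ with $\nu$ colours, and let $\mu(z)$ be the fraction of them in the subtree of $z$. For $m'\le m$, call a complete $m'$-ary subtree from some top node to the bottom a piece if its bottom nodes have one colour. There is a random piece such that*

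(i) *a uniformly random bottom node of it is uniform in the whole tree;*

(ii) *for each $z$, its top is a proper descendant of $z$ with probability at most $\mu(z)D\nu m'/m$.*

*Proof:* Start with the single bottom nodes as pieces, with equal weights summing to 1. Treat the other nodes $z$ from the bottom up. While $m'$ distinct children of $z$ are tops of pieces of positive weight and the same colour, choose one such piece at each. Subtract their least weight $\lambda$ from each of them, and give weight $m'\lambda$ to their union with $z$. This preserves (i), and each step exhausts a piece.

At the end, each colour remains on pieces whose tops are fewer than $m'$ of the children of $z$. So the pieces whose top is a child of $z$ have total weight at most $\nu m'\mu(z)/m$. Summing this bound over the nodes in the subtree of $z$ gives (ii). □

## 4. Lower Bound on the Gap

Let $\mathcal K_i$ be the convex cone generated by the points of $X_i$ with $x_0=1$.

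**Lemma 5.** *The vector of every $i$-frame belongs to $\mathcal K_i$.*

*Proof:* We use induction on $i$. For $i=0$, the vector $W$ is non-negative and satisfies the precedence constraints. Each $Y_j$ and $Y'_j$ in (3.1) has demand at most $H$, and $Y_k$ has demand at most $H-q2^{D-k}$. Also $d\cdot F\le2^{D-k+1}\le\varepsilon_0q2^{D-k}$. Hence $d\cdot W\le HW_0$.

Now let $i\ge1$ and fix $a\in\mathbb Z^V$. Call $w\in\mathcal K_{i-1}$ *good* if $a\cdot w$ is an integer multiple of $w_0$. Every nonempty feasible subtree is good. By Lemma 2, it suffices to find a non-negative combination of good vectors that is at least $W$ and agrees with $W$ on the skeleton.

*Step 1: attaching leaves.* Let $M=24/\varepsilon_i$. Call a skeleton node *wide* if $\sum|a_u|\ge M$, where the sum is over its free leaves. At every node that is not wide, turn the free leaves with $a_u\ne0$ into attached leaves. Each node now has at most $25/\varepsilon_i\le1/\varepsilon_{i-1}$ attached leaves. This change can only increase $W$, and only at leaves. From now on all notation refers to the changed frame.

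*Step 2: decomposing the frame.* Give a node $z$ type 0 if it is wide. Otherwise give it type $+$ if $a\cdot z^+\ge M$, type $-$ if $a\cdot z^+\le-M$, and no type in the remaining case. Colour each bottom node of the frame by the following data about the path from the top to that node:

- the last layer $j_1$ whose node has a type, and that type;
- the sum of $a\cdot z^+$ over the layers after $j_1$;
- the last layer $j_2$ with $a\cdot z^+\ne0$, and the sign of that number.

If no such layer exists, we use the value $k-1$. The number of colours is at most $12(D+2)^3M\le D^5/\varepsilon_i$.

Apply Lemma 4 with $m=m_i$ and $m'=m_{i-1}$. Make the random piece into an $(i-1)$-frame $\mathcal G$ by adding the path to its top. Its nodes keep their attached leaves, and those at or below its top keep their free leaves. Then

$$\mathbb E\,N_j(\mathcal G)=N_j\ \text{ for all }j,\qquad \mathbb E\,F(\mathcal G)\ge(1-\varepsilon_i)F.\tag{4.1}$$

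*Step 3: making each piece good.* Fix $\mathcal G$, with its top in layer $k'$, and let $w$ be its vector. By induction $w\in\mathcal K_{i-1}$. In this step $\mu,N_j,Y_j,Y_j'$ and $F$ are those of $\mathcal G$.

We claim that $w+\lambda E$ is good for some $\lambda\in[0,\varepsilon_i/4]$ and some average $E$ of feasible subtrees. Here $E$ is either a vector $Y_j$ with $j\ge k'$, possibly increased at leaves, or a vector $Y'_j$ with $j>k'$.

Suppose first that two such vectors have $a$-values at least $M$ apart. Let $\alpha=a\cdot w/w_0$. One of the two satisfies $|a\cdot E-\alpha|\ge M/2$. Adding $\lambda E$ changes $\alpha$ by $\lambda(a\cdot E-\alpha)/(w_0+\lambda)$. At $\lambda=\varepsilon_i/4$ this has absolute value at least $\varepsilon_iM/24=1$, so some intermediate $\lambda$ gives an integer. This settles two cases.

(a) Suppose $j_1\ge k'$ and the type is 0. To each path in $Y_{j_1}$, add either the free leaves with $a_u>0$ of its last node, or those with $a_u<0$. These leaves fit within the capacity, and the two averages have $a$-values at least $M$ apart.

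(b) Suppose $j_1>k'$ and the type is $+$ or $-$. Use $Y_{j_1-1}$ and $Y_{j_1}$.

In the remaining case, no node of $\mathcal G$ at or below its top is wide, so $a\cdot F=0$. All nodes below its top have $|a\cdot z^+|<M$. The full paths of $\mathcal G$ agree down to layer $k'\ge j_1$ and have the same colour, so they all have the same integer value $\beta=a\cdot Y_D$. Each $Y_j$ and $Y'_j$ occurring in $w$ has $a$-value within $DM$ of $\beta$. Therefore $\Delta=a\cdot w-\beta w_0$ satisfies

$$|\Delta|\le\varepsilon_{i-1}(2D+1)DM\le\varepsilon_i/4.$$

If $j_2\le k'$, then $\Delta=0$. Otherwise $\sigma=a\cdot N_{j_2}$ is an average of nonzero integers of one sign, so $|\sigma|\ge1$. Since $a\cdot Y_{j_2}=\beta$, we have

$$a\cdot Y_{j_2-1}=\beta-\sigma,\qquad a\cdot Y'_{j_2}=\beta+\sigma.$$

One of these two vectors cancels $\Delta$ with $\lambda=|\Delta/\sigma|$. This proves the claim.

*Step 4: adding up.* For each $\mathcal G$ we now have a good vector that equals

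$$Y_D(\mathcal G)+\theta_{i-1}F(\mathcal G)+\sum_{j\ge k}\alpha_j(\mathcal G)Y_j(\mathcal G)+\sum_{j>k}\alpha'_j(\mathcal G)Y'_j(\mathcal G),$$

except for a possible increase at leaves. All $\alpha_j$ and $\alpha'_j$ lie in $[0,\varepsilon_i/2]$. To the expectation of this good vector add

$$\sum_{j\ge k}\mathbb E\big[(\varepsilon_i-\alpha_j)Y_j(\mathcal G)\big]+\sum_{j>k}\mathbb E\big[(\varepsilon_i-\alpha'_j)Y'_j(\mathcal G)\big].\tag{4.2}$$

By (4.1), the result is at least $W$ and agrees with $W$ on the skeleton.

It remains to write (4.2) as a non-negative combination of feasible subtrees. This is clear for the first sum. The $j$-th term of the second sum has the form

$$\sum_{z\text{ in layer }j}\omega_z\Big(2z^++\sum_{u\in P_{p_z}}u^+\Big),\qquad \varepsilon_i\mu(z)/2\le\omega_z\le\varepsilon_i\mu(z).$$

In each group of $m_i\ge3$ siblings, every $\omega_z$ is thus at most half of the group's total $\omega$. The vector $(2\omega_z/\omega)_z$ has entries in $[0,1]$ that sum to 2, so it is an average of incidence vectors of pairs. Hence the group contributes a non-negative combination of forks. □

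**Theorem 1.** *For all $t\ge1$ and $n\ge2^{16}$ there is an instance of CSTP with at most $n$ nodes, unit demands and non-negative integer profits for which*

$$\Gamma_t\ \ge\ \frac{\log n}{300\cdot4^t(\log\log n)^2}.$$

*Proof:* Let $D=\lfloor\log n/(11\cdot2^t\log\log n)\rfloor$. If $D<200$, the stated bound is below 1. Otherwise take the tree of Section 3 and the $t$-frame consisting of the whole skeleton with all leaves free. By Lemma 5, $W/W_0\in X_t$. Its profit is $\theta_t(D+1)/W_0\ge(D+1)/4$. By Lemma 3, $C^*\le6\cdot2^t\log D\le6\cdot2^t\log\log n$. These estimates give the stated gap.

Finally, multiply the profits by $2^D$ and subdivide. The new tree has at most $2(q+1)m_t^D\le q^{2D+2}\le n$ nodes. □

**Corollary 1.** *To guarantee a constant gap on all trees with at most $n$ nodes and unit demands, at least $(\frac12-o(1))\log\log n$ rounds are needed.*

## 5. Upper Bound after One Round

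We first normalize the instance. Add a new root of demand and profit 0, with its variable fixed at 1. Merge every other node of demand 0 into its parent, adding their profits, and subdivide the rest. By Lemma 1, this does not decrease $\Gamma_t$. So from now on $x_0=1$, $d_0=0$, all other demands are 1, and there are at most $(n+1)H+1$ nodes. We scale the profits so that $C^*=1$.

Define the *height* $h_v=H+1-d(P_v)\ge1$. For $u\ne0$, the split on $x_u$ gives $x(T(u))\le h_ux_u$ on $X_1$. Define the affine functions

$$\pi_0=1,\qquad\pi_u=x(T(u))/h_u\ \ (u\neq0),\qquad y_u=x_u-\pi_u,\qquad\tau_u=\pi_u-\sum_{p_j=u}\pi_j .$$

For $u\ne0$, direct calculation gives $y_u=(h_u-1)\tau_u$. If $h_u=1$, then $\tau_u=x_u$. The capacity constraint gives $\tau_0\ge0$. So on $X_1$,

$$\tau\ge0,\qquad\tau(V)=1,\qquad\tau(T(u))=\pi_u,\qquad0\le y_u\le(h_u-1)\tau_u.\tag{5.1}$$

In other words, $x$ is a random path $P_v$, with $v$ distributed according to $\tau$, plus a remainder $y$. Put $e_u=c_u-2/h_u$. By (5.1),

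$$c\cdot x=\sum_v\tau_vc(P_v)+c\cdot y\le3+e\cdot y.\tag{5.2}$$

**Lemma 6.** *Every connected set $F$ that avoids the root has $e(F)\le1$.*

*Proof:* We use induction on $|F|$. If $|F|\le h_j$ for the top node $j$ of $F$, then $F\cup P_j$ is feasible and we are done. Otherwise take a deepest $u\in F$ with $|F\cap T(u)|>h_u$. Each branch of $F$ below $u$ has fewer than $h_u$ nodes. Take a minimal family of these branches with at least $h_u$ nodes in total. It is covered by two feasible subtrees, so its profit is at most 2 and its $e$-value is at most 0. Remove it and apply induction. □

In what follows, $J$ ranges over $1,2,4,\dots$. Run the bottom-up algorithm for the uncapacitated problem (Algorithm 1 of [5]) with profits $e_u-1/J$:

$$\bar C_u=e_u-1/J+\sum_{p_j=u}\max(0,\bar C_j).$$

For $j\ne0$, let $B_J(j)$ be the set of $u\in T(j)$ such that $\bar C>0$ on all of $P[j,u]$. It maximizes $e(F)-|F|/J$ over the connected sets $F$ with top $j$ and the empty set. It grows with $J$, and it is empty for $J=1$.

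Let $S_J(v)$ be the union of the sets $B_J(j)$ with $j\notin P_v$ and $p_j\in P_v$. Let

$$A_J=\{u\ne0\mid\bar C_u>0,\ h_u>2J\}.$$

This set is nonempty for at most $\log H$ values of $J$. For $u\in A_J$, let $z(u)$ be its nearest ancestor outside $A_J$.

**Lemma 7.** *For every node $v$,*

(i) $\sum_J\min(|S_J(v)|,h_v)/J\le6$;

(ii) *at most $J$ nodes $u\in A_J$ have $z(u)\in P_v$.*

*Proof:* Write $S_J=S_J(v)$. Suppose $|S_J|\ge h_v$, and take a minimal family of its sets $B_J(j)$ with at least $h_v$ nodes in total. Its $e$-value is at least $h_v/J$. Without one member it is feasible together with $P_v$, so by Lemma 6 its $e$-value is at most 2. Thus

$$|S_J|\ge h_v\ \Longrightarrow\ h_v\le2J.\tag{5.3}$$

(i) By (5.3), the terms with $|S_J|\ge h_v$ sum to at most 4. For the other terms, $S_J\cup P_v$ is feasible. Optimality gives $|S_J\setminus S_{J/2}|/J\le e(S_J\setminus S_{J/2})$. So these terms sum to at most $2\max e(S_J)\le2$.

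(ii) Every $z(u)$ has height above $2J$. After shortening $P_v$ we may therefore assume that $h_v>2J$. Then $S_J\cup P_v$ is feasible by (5.3). The nodes in question lie in the union $Z$ of all $B_J(j)$ with $p_j\in P_v$. Any two of these sets are nested or disjoint, so $|Z|/J\le e(Z)$. Since $Z\subseteq S_J\cup P_v$, we have $e(Z)\le1$. □

For $u\in A_J$, suppressing $J$ in the notation, define

$$R(u)=T(z(u))\setminus T(u),\qquad\eta_u=y_u-\min_{b\in P[z(u),u]}y_b .$$

The function $\eta_u$ is convex in $x$. For an ancestor $b$ of $u$ we have $y_u-y_b\le\pi_b-\pi_u$. So on $X_1$,

$$0\le\eta_u\le y_u,\qquad\eta_u\le\tau(R(u)).\tag{5.4}$$

Let $E_J(v)=\{u\in A_J\mid v\in R(u)\}$. Then $E_J(v)\subseteq S_J(v)$, and $|E_J(v)|\le J$ by Lemma 7(ii).

**Theorem 2.** *Every instance with non-negative profits has $\Gamma_1\le2\log H+11$.*

*Proof:* Let $F$ be connected with top $j\ne0$, and write $B_J=B_J(j)$. Comparing $B_{J/2}$ with $B_{J/2}\cup(F\cap B_J)$ gives

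$$e\big(F\cap(B_J\setminus B_{J/2})\big)\le2|F\cap B_J|/J.$$

Similarly $e(F\setminus B_J)\le|F|/J$, which tends to 0. Hence $e(F)\le2\sum_J|F\cap B_J|/J$.

Apply this to each component $F$ of $\{u\mid y_u>\theta\}$ and integrate over $\theta>0$. A node $u$ with $h_u>2J$ is counted in $F\cap B_J$ only if $u\in A_J$ and the top of $F$ is below $z(u)$. This happens for a set of $\theta$ of measure at most $\eta_u$. The pairs $(u,J)$ with $h_u\le2J$ contribute at most $\sum_u8y_u/h_u\le8$. With (5.2) we obtain, on $X_1$,

$$c\cdot x\le11+2\sum_J\frac1J\sum_{u\in A_J}\eta_u.\tag{5.5}$$

By (5.4), each inner sum is at most $\sum_v\tau_v|E_J(v)|\le J$. □

## 6. Rounds Sufficient for a Constant Gap

We now show that further rounds make the double sum in (5.5) bounded. Define

$$g(r)=\tau(\{v\mid h_v>r\}),\qquad G(r)=\sum_v\tau_v\min(h_v,r).$$

The aim is to derive that a solution with $s$ units of demand beside its path must end that path at height about $s$ or more. Lemma 8 derives a weak form of this in few rounds. Lemma 9 takes more rounds but loses only a constant factor.

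Let $L$ be the least power of two that is at least $1+\log((n+1)H+1)$. Put

$$K_0=(8L^2)^{\lceil\log\log(H+1)\rceil},\qquad K=2L^2K_0^2.$$

**Lemma 8.** *Let $Z$ be a positive integer, and let $\Psi$ be a convex function with $\Psi\le Z$ and $\Psi\le G(H+1)$ on $X_2$. After $\lceil\log\log(H+1)\rceil$ further rounds, $\Psi\le K_0G(2Z)$.*

*Proof:* Suppose $\Psi\le\kappa G(\rho)$ on $X_t$, where $t\ge2$, $\kappa\ge1$, and $b=\sqrt{Z\rho}$ is an integer. We show that $\Psi\le8L^2\kappa G(b)$ on $X_{t+1}$. The lemma follows by taking $\rho=Z2^{2^i}$ for $i=\lceil\log\log(H+1)\rceil,\dots,1$.

Call $v$ *compatible* with $m$ if $P_v\cup P_m$ is feasible. If it is not, then $x_v+x_m\le1$ is a split cut. Let $z\in P_m$, and let $I$ be the set of nodes of $T(z)$ incompatible with $m$. Splitting $X_1$ on $x_m$ gives $x_m+\tau(I)\le x_z$. That is, on $X_2$,

$$y_m\le y_z+\tau(\{v\in T(z)\setminus T(m)\mid v\text{ compatible with }m\}).\tag{6.1}$$

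Partition $T$ into heavy paths (see [14]), so that each $P_v$ meets at most $L$ of them. Fix a residue modulo $b$. A *segment* is a run of $b$ nodes of one heavy path whose lowest node, its *mark*, has height in this residue class. Segments are disjoint. For a mark $m$, let $I(m)$ be the set of nodes $v$ compatible with $m$ such that $P_v$ meets the segment but misses $m$. Put $\delta=b\sum_m\tau(I(m))$.

If $v\in I(m)$, then $m$ is among the first $\min(b,h_v)$ nodes of a heavy path after $P_v$ leaves that path. So for a random residue, $\mathbb E\,\delta\le LG(b)$. Fix $x^*\in X_{t+1}$ and a residue for which $\delta\le LG(b)$ at $x^*$.

Let $r$ range over those of the numbers $4Lb,8Lb,\dots$ that are less than $\min(\rho,H+1)$. There are at most $L$ of them. Since $G(2r)-G(r)\le rg(r)$,

$$G(\rho)\le4G(Lb)+\sum_r rg(r).\tag{6.2}$$

For one such $r$, let $n(v)$ count the marks on $P_v$ whose segments lie at heights at most $r$. For $h_v\le r$,

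$$(r-h_v+1)/b-2L\le n(v)\le(r-h_v+1)/b.$$

Put $M=r/b-3L$. Let $\mathcal M$ be the set of these marks $m$ with $n(m)\le M$, and let $\Phi_r=M-x(\mathcal M)$. Every $v$ with $h_v\le Lb$ has $n(v)\ge M$, so all marks of $\mathcal M$ have height at least $Lb$. We have

$$\Phi_r=\sum_v\tau_v\max(0,M-n(v))-y(\mathcal M).$$

Summing (6.1) over the nodes $z$ of each segment gives

$$b\,y(\mathcal M)\le\delta+\sum_{Lb\le h_v\le r}(h_v-1)\tau_v.$$

Insert this into $b\Phi_r$, keeping $\delta$ apart. The coefficient of $\tau_v$ is then $r-3Lb$ if $h_v>r$, at least $-3Lb$ if $Lb\le h_v\le r$, and 0 otherwise. This gives the first inequality below, and $y\ge0$ gives the second:

$$rg(r)-3G(Lb)-\delta\ \le\ b\Phi_r\ \le\ rG(Lb)/(Lb).\tag{6.3}$$

Now split on the integer function $\sum_r\Phi_r$. Where it is at least 1, (6.3) and $\sum r\le2\rho$ give $G(Lb)\ge Lb^2/(2\rho)\ge Z\ge\Psi$. Where it is at most 0, (6.2) and (6.3) give $G(\rho)\le(4+3L)G(Lb)+L\delta$. So

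$$\Psi\le\kappa\big((4+3L)G(Lb)+L\delta\big)$$

holds on both sides, and hence at $x^*$. There the right side is at most $8L^2\kappa G(b)$. □

For a set $A$ of non-root nodes, put $\hat h_v=h_v+|A\cap P_v|$ and $\hat g(r)=\tau(\{v\mid\hat h_v>r\})$.

**Lemma 9.** *Let $1\le r_0\le r_1\le H$ be integers and let $t\ge1$. Let $\psi_{r_0},\dots,\psi_{r_1}$ be non-negative convex functions such that, on $X_t$,*

$$\sum_l\psi_l\le Z,\qquad\psi_{r_1}\le r_1\hat g(r_1),\qquad\psi_l\le l\,\tau(\{u\in A\mid\hat h_u=l+1\})\quad(l<r_1).$$

*After $\lceil2\ln(r_1/r_0)\rceil$ further rounds, $\sum_l\psi_l\le2(r_0+Z)\hat g(r_0)$.*

*Proof:* Let $V_k=\{u\notin A\mid\hat h_u=k\}$. For $k\le H$, the nodes with $\hat h\le k$ form the disjoint subtrees rooted at $V_k$. So $\hat g(k)=1-\pi(V_k)$. For $r_0\le r\le r_1$ the assumptions give

$$\hat g(r)\ge\sum_{l\ge r}\psi_l/l+\sum_{k=r+1}^{r_1}\tau(V_k).\tag{6.4}$$

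Consider independent trials $k=r+1,\dots,l$, where trial $k$ succeeds with probability $1/k$. Define $\kappa_i(l,r)$ so that $r\kappa_i(l,r)$ is the probability of at most $i$ successes. Conditioning on the first success gives

$$\kappa_0(l,r)=\frac1l,\qquad\kappa_{i+1}(l,r)=\frac1l+\sum_{k=r+1}^l\frac{\kappa_i(l,k)}{k-1}.$$

We claim that on $X_{t+i}$, for all $r_0\le r\le r_1$,

$$f_i(r):=\sum_{l\ge r}\kappa_i(l,r)\psi_l-\frac Zr\hat g(r_0)\ \le\ \hat g(r).$$

For $i=0$ this follows from (6.4). For the inductive step, split $X_{t+i}$ on $x(V_k)$. If $x(V_k)\ge1$, then $f_i(k)\le\hat g(k)\le y(V_k)\le(k-1)\tau(V_k)$. If $x(V_k)\le0$, then $\hat g(r_0)=1$ and so $f_i(k)\le0$. Hence $\tau(V_k)\ge f_i(k)/(k-1)$ on $X_{t+i+1}$. Substituting in (6.4) and using $\sum_{k>r}1/(k(k-1))\le1/r$ proves the claim.

The expected number of successes is at most $\ln(r_1/r_0)$. For $i\ge2\ln(r_1/r_0)$, Markov's inequality gives $\kappa_i(l,r_0)\ge1/(2r_0)$. The claim at $r=r_0$ finishes the proof. □

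**Lemma 10.** *Let $R$ be a union of sets $R(u)$ with $u\in A_J$, and let $r\le J$ be a positive integer. Let $\Psi$ be convex, with $\Psi\le\kappa\tau(R)$ and $\Psi\le\kappa g(r)$ on $X_t$, where $\kappa\ge0$ and $t\ge1$. Then on $X_{t+1}$,*

$$\Psi\le3\kappa\,\tau(\{v\in R\mid h_v>r/2\}).$$

*Proof:* For an integer $k\in(r/2,r]$, let $R_k$ be the set of nodes of $R$ of height $k$, and split on $x(R_k)$. If $x(R_k)\ge1$, then

$$g(r)\le g(k)\le1-\pi(R_k)\le y(R_k)\le r\tau(R_k).$$

Since $A_J$ lies above height $2J$, every node of $R$ of height at most $k$ lies in a subtree rooted in $R_k$. So if $x(R_k)\le0$, then $\tau$ vanishes on these nodes. On both sides,

$$\Psi\le\kappa r\tau(R_k)+\kappa\tau(\{v\in R\mid h_v>r/2\}).$$

Average over the values of $k$, of which there are at least $r/2$. □

**Theorem 3.** *There is an absolute constant $\gamma$ such that every instance with non-negative profits has $\Gamma_t\le\gamma$ for all $t\ge\gamma(\log\log(nH+4))^2$.*

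*Proof:* We bound (5.5) after $O(\log K)$ rounds. Divide each $A_J$ into a *low* part, of heights at most $KJ$, and a *high* part. Let $A$ be either part, and put

$$s_A(v)=|E_J(v)\cap A|,\qquad\sigma(u)=\min_{v\in R(u)}s_A(v)\quad(u\in A).$$

Then $1\le\sigma(u)\le J$.

*Step 1: classes.* We claim that for all $v$ and $s$, the set $E=\{u\in E_J(v)\cap A\mid\sigma(u)\le s\}$ has at most $2s$ elements. Take $u\in E$ with the deepest $z(u)$, and $v'\in R(u)$ with $s_A(v')\le s$. Then $E\setminus P_{v'}\subseteq E_J(v')$, which accounts for at most $s$ nodes. Next, let $u'$ be the highest node of $E\cap P_{v'}$, if there is one. Every $u''\in E\cap P_{v'}$ has $z(u'')\in P_v$, while $u'\notin P_v$. So $z(u'')=z(u')$ and $R(u')\subseteq R(u'')$. This gives $|E\cap P_{v'}|\le\sigma(u')\le s$ and proves the claim.

For $s=1,2,4,\dots,J$, let *class $s$* be the set of $u\in A$ with $s\le\sigma(u)<2s$. Let $\Psi$ be the sum of the $\eta_u$, and $R$ the union of the $R(u)$, over this class. By (5.4) and the claim,

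$$\Psi\le4s\,\tau(R)\le4s,\qquad s_A(v)\ge s\ \text{ for }v\in R.\tag{6.5}$$

The classes with $s<J/L$ contribute at most $8J/L$ in total. Assume now that $s\ge J/L$.

*Step 2: the low part.* Apply Lemma 9 with the class as its node set, $r_0=2J$, $r_1=\min(H,2KJ)$ and $Z=4J$. Let $\psi_l$ be the sum of the $\eta_u$ over the nodes of the class with $\hat h_u=l+1$. By Lemma 7(ii), $\hat h\le h+J$. The assumptions hold by (5.1) and (5.4), and we obtain $\Psi\le12J\hat g(2J)\le12Jg(J)$.

Apply Lemma 9 again, with the empty node set, $r_1=J$, $r_0=Z=s$, and the single nonzero function $\psi_J=\Psi/12$. This gives $\Psi\le48s\,g(s)$. Lemma 10 then yields

$$\Psi\le144s\,\tau(\{v\in R\mid h_v>s/2\}).$$

Summing over the classes and using (6.5),

$$\sum_{u\in A}\eta_u\le O(J/L)+O(1)\sum_v\tau_v\min(s_A(v),h_v).\tag{6.6}$$

*Step 3: the high part.* We claim that

$$\Psi\le s/L+96s\,\tau(\{v\in R\mid h_v\ge J/K\}).$$

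Put $r_1=s/(LK_0)$ and $r_0=r_1/K_0$, so that $r_0/2\ge J/K$. If $r_0<1$, the claim follows from (6.5). Otherwise both numbers are integers. Since $\Psi\le y(V)\le G(H+1)$, Lemma 8 gives

$$\Psi\le K_0G(8s)\le s/L+8K_0s\,g(r_1).$$

Let $\Psi'=\max(0,\Psi-s/L)$. Apply Lemma 9 with the empty node set, $Z=r_0$, and the single nonzero function $\psi_{r_1}=r_0\Psi'/(8s)$. This gives $\Psi'\le32s\,g(r_0)$, and Lemma 10 proves the claim. Summing over the classes,

$$\sum_{u\in A}\eta_u\le O(J/L)+O(1)\sum_{v:\ h_v\ge J/K}\tau_vs_A(v).\tag{6.7}$$

Each derivation in Steps 2 and 3 takes $O(\log K)$ rounds. A round adds all split cuts, so all these inequalities hold together after $O(\log K)$ rounds.

*Step 4: summing over $J$.* Insert (6.6) and (6.7) into (5.5). The terms $O(J/L)$ contribute $O(1)$, since at most $L$ sets $A_J$ are nonempty. The rest of (6.6) contributes $O(1)$ by Lemma 7(i).

For (6.7), fix $v$. We must bound the sum of $s_A(v)/J$ over $J\le Kh_v$, where $A$ is the high part of $A_J$. If $J\le h_v$, then $s_A(v)\le\min(|S_J(v)|,h_v)$. If $h_v<J\le Kh_v$, all nodes of $A$ have height above $Kh_v$. Unless $A$ is empty, $v$ then has an ancestor $\hat v$ of height $Kh_v$, and

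$$s_A(v)=s_A(\hat v)\le\min(|S_J(\hat v)|,h_{\hat v}).$$

Lemma 7(i), applied to $v$ and to $\hat v$, bounds the sum by 12.

So $c\cdot x=O(1)$ after $O(\log K)=O((\log\log(nH+4))^2)$ rounds. □

## 7. Conclusions

We have determined how far split cuts can improve the upper bound used by Cho and Kim when profits are non-negative. For unit demands, the first round reduces the worst gap from linear to at most logarithmic, and any fixed number of further rounds leaves it at $(\log n)^{1-o(1)}$. This is so although dynamic programming solves these instances in polynomial time. A constant gap takes $\Omega(\log\log n)$ rounds, and $O((\log\log n)^2)$ rounds suffice.

These results concern the quality of the bound. They do not say how to compute it efficiently, and they do not bound the size of a branch-and-bound tree. Two questions remain open: the exact number of rounds needed for a constant gap, and whether the factor $(\log\log n)^2$ in Theorem 1 is necessary.
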